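\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mbox{\sc opt}}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\E}{\mathrm E}

\begin{document}

\title{Collusion-Resistant Lotteries for Limited Supply:\\ Tight Bounds on Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mechanism is collusion-resistant if no coalition of bidders can increase its total utility by lying. For digital goods, Goldberg and Ventre showed that this requirement costs nothing when revenue is compared with the optimal revenue of an omniscient seller. Limited supply looks very different: if valuations range over a continuum, then even one item cannot be sold with a ratio better than the number $n$ of bidders.

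We study limited supply when valuations come from a known finite set $D$ containing $0$. For every matroid or polymatroid constraint, we give a collusion-resistant lottery whose ratio is at most an explicit number $R(D)$, independent of $n$. For every such $D$ and any fixed number of identical items, $R(D)$ is exactly the best ratio possible as $n$ grows. We thereby identify the domains on which collusion-resistance remains free. We also show that neither the lotteries nor the assumption on the supply can be dispensed with. If $D$ has at least three positive values, every probability distribution over deterministic collusion-resistant single-item auctions has ratio $\Omega(n)$. For every fixed $D$ with at least two positive values, the best ratio of lotteries in a worst-case downward-closed environment is $n^{1/2\pm o(1)}$.
\end{abstract}

\section{Introduction}
We consider a seller who cannot serve all her buyers, and who expects them to form coalitions and exchange side payments. She wants an auction in which no coalition gains by lying. She also wants a good fraction of \opt, the revenue that she could collect if she knew the valuations. She may sell \emph{lotteries}, that is, probabilities of being served.

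Goldberg and Ventre \cite{GV} solved this problem for unlimited supply, where collusion-resistant lotteries turn out to be as good as truthful ones. They asked what happens in other settings, and whether it is the restricted domain of valuations or the use of lotteries that makes \opt\ attainable. They also argued that collusion-resistance must be given up as soon as there is a single item, even with two possible valuations. Their argument uses the characterization of Goldberg and Hartline \cite{GH05}, by which the offer made to a bidder cannot depend on the other bids. Some bidder would then never win with probability above $1/n$.

That characterization needs a continuum of valuations. We show that on finite domains there are collusion-resistant lotteries in which the bidders do compete, and we determine how well such lotteries can perform.

\subsection{Model and preliminaries}
There are $n$ risk-neutral bidders. Their valuations and bids belong to a known domain
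\[
D=\{B_0,B_1,\ldots,B_d\},\qquad 0=B_0<B_1<\cdots<B_d,\qquad \delta_t:=B_{t+1}-B_t .
\]
The value $0$ stands for a bidder who is absent or not interested. For a vector $x$ and a set $S$ of bidders, we write $x_S=\sum_{i\in S}x_i$.

An \emph{environment} is a set $P\subseteq[0,1]^n$ of feasible vectors of win probabilities. It is \emph{submodular} (a polymatroid) if $P=\{x\ge0: x_S\le f(S)\text{ for all }S\}$, where $f$ is monotone and submodular, $f(\emptyset)=0$, and $f(\{i\})\le 1$. Examples are $k$ identical items, for which $f(S)=\min\{k,|S|\}$, all matroids, and position auctions. A \emph{downward-closed} environment is given by a family of feasible sets of winners that contains all singletons and is closed under taking subsets. Then $P$ is the convex hull of their indicator vectors.

A \emph{lottery} maps each bid vector $\bb\in D^n$ to win probabilities $\lambda(\bb)\in P$ and prices $0\le p_i(\bb)\le b_i\lambda_i(\bb)$. Let $u_i(\bb)=b_i\lambda_i(\bb)-p_i(\bb)$. The lottery is \emph{collusion-resistant} if
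\begin{equation}\label{eq:cr}
u_C(\vv)\ \ge\ \sum_{i\in C}\bigl(v_i\lambda_i(\bb)-p_i(\bb)\bigr)\ =\ u_C(\bb)+\sum_{i\in C}(v_i-b_i)\lambda_i(\bb)
\end{equation}
for every coalition $C$, of any size, and all $\vv,\bb\in D^n$ that agree outside $C$. It is \emph{truthful} if this holds for $|C|=1$.

Let $\opt(\bb)=\max_{x\in P}\sum_i b_ix_i$. A lottery has \emph{revenue ratio} at most $r$ if $\sum_ip_i(\bb)\ge\opt(\bb)/r$ for all $\bb$. Its \emph{welfare ratio} is defined in the same way with $\sum_ib_i\lambda_i(\bb)$, and is at most its revenue ratio. All these conditions are linear. Hence they are preserved when a lottery is averaged over the symmetries of the environment.

The following inequalities are the discrete form of the argument behind the impossibility results of \cite{Sch00,GH05}.

\begin{lemma}\label{le:basic}
Consider a collusion-resistant lottery and disjoint sets $I,K$ of bidders, where $I$ may be empty. Suppose that all members of $K$ bid $B_s$ in $\bb$, and let $\bb'$ be obtained by raising their bids to $B_{s+1}$. Then
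\begin{gather}
\delta_s\lambda_K(\bb)\ \le\ u_{I\cup K}(\bb')-u_{I\cup K}(\bb)\ \le\ \delta_s\lambda_K(\bb'),\label{eq:joint}\\
|u_I(\bb')-u_I(\bb)|\ \le\ \delta_s\bigl(\lambda_K(\bb')-\lambda_K(\bb)\bigr).\label{eq:influence}
\end{gather}
\end{lemma}
\begin{proof}
For \eqref{eq:joint}, apply \eqref{eq:cr} to $I\cup K$ in both directions. For \eqref{eq:influence}, compare \eqref{eq:joint} with its case $I=\emptyset$.
\end{proof}

Here is an example of what a finite domain allows. There is one item, $D=\{0,L,H\}$, and ties are broken in a fixed order. If the highest bid is $L$, the highest bidder pays $L/2$ and wins with probability $1/2$. If it is $H$, she pays $(H+L)/2$ and wins for sure. The revenue is at least $\opt/2$ for every $n$. A bidder who overbids pays more than her ticket is worth to her, and we shall see that the lottery is collusion-resistant.

\subsection{Our contribution}
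Our bounds, collected in Table~\ref{table}, use three numbers attached to the domain. Put $\alpha_1=1$, $Y_1=0$ and, for $1\le t<d$,
\begin{equation}\label{eq:rec}
Y_{t+1}=Y_t+\delta_t\alpha_t,\qquad
\alpha_{t+1}=\max\Bigl\{1+\frac{Y_{t+1}}{B_{t+1}},\ \frac{Y_{t+1}}{\delta_t}\Bigr\}.
\end{equation}
Let $\tau_t=\sum_{s=1}^t\delta_{s-1}/B_s$, and define
\[
R(D)=\alpha_d,\qquad W(D)=\prod_{t=2}^{d-1}\Bigl(1+\frac{\delta_{t-1}}{\delta_t}\Bigr),\qquad \tau(D)=\tau_d .
\]
The last of these is the best revenue ratio of truthful lotteries (Proposition~\ref{prop:truthful}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & Upper bound & Lower bound\\
\hline
Submodular, revenue & $R(D)$ (Thm \ref{thm:UB}) & $R(D)-o(1)^{\,\#}$ (Thm \ref{thm:LB})\\
\hline
Submodular, welfare & $W(D)$ (Thm \ref{thm:UB}) & $W(D)-o(1)^{\,\#}$ (Thm \ref{thm:LB})\\
\hline
One item, $d\ge3$ $^\star$ & $n\,\tau(D)$ (Sec.\ \ref{sec:universal}) & $n(1-B_1/B_d)$ (Thm \ref{thm:universal})\\
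\hline
Downward-closed, $d\ge2$ & $2\sqrt n\,R(D)$ (Thm \ref{thm:dc:UB}) & $n^{1/2-o(1)}$ (Thm \ref{thm:dc:LB})\\
\hline
\end{tabular}
\caption{Worst-case ratios of collusion-resistant lotteries for a fixed finite domain containing $0$, as $n\to\infty$. Bounds marked `$\#$' hold for any fixed number of identical items. The row marked `$\star$' concerns distributions over deterministic collusion-resistant auctions. The last two rows hold for both revenue and welfare.\label{table}}
\end{table}

Our first result is that $R(D)$ and $W(D)$ are achievable in every submodular environment, and are exactly optimal for $k$ items and many bidders. Collusion-resistance is therefore free in these markets precisely when $B_t/B_{t-1}\ge\tau_t$ for $2\le t\le d$ (Corollary~\ref{cor:free}). This always holds for $D=\{0,L,H\}$, where we obtain the ratio $(2H-L)/H$ that is optimal for digital goods. So the concluding impossibility claim of \cite{GV} does not hold; their theorems on digital goods are unaffected. On the other hand, for $D=\{0,1,\ldots,d\}$ with $d\ge3$, the optimal ratio is $5\cdot2^{d-4}$, against about $\ln d$ for truthful lotteries.

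Our second result concerns the role of lotteries. For digital goods they are equivalent to distributions over deterministic auctions \cite{GV}. With one item and at least three positive values, such distributions lose a factor linear in $n$ if each auction must be collusion-resistant. This answers the question of \cite{GV} for collusion-resistant single-item auctions: the restricted domain and the lotteries are both needed.

Our third result shows what happens without submodularity. Already on $\{0,1,2\}$, where truthful lotteries have revenue ratio $3/2$ in every environment, the worst-case ratio of collusion-resistant lotteries is $n^{1/2\pm o(1)}$. The lower bound is our most involved argument. A newcomer cannot hurt the other bidders by more than her own utility, and we build a tree of conflicts whose many layers must all share this one allowance.

\paragraph{Roadmap.} Section~\ref{sec:related} reviews related works. Section~\ref{sec:greedy} presents the lottery for submodular environments, and Section~\ref{sec:LB} proves its optimality. Section~\ref{sec:universal} separates lotteries from distributions over deterministic auctions. Downward-closed environments are treated in Section~\ref{sec:dc}, and Section~\ref{sec:conclusions} lists open questions.

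\subsection{Related works}\label{sec:related}
Schummer \cite{Sch00} shows that, on suitably connected domains, resistance to bribes makes each agent's utility independent of the others' reports. Goldberg and Hartline \cite{GH05} obtain the posted-price characterization for single-parameter agents, and escape it by asking for collusion-resistance only with high probability. Shi, Chung and Wu \cite{SCW} prove a related impossibility for transaction fee mechanisms with finite blocks. Gafni and Yaish \cite{GY} use discrete bids to obtain positive revenue in that setting; there the auctioneer may join the coalition, and their construction has unlimited supply.

The closest work on finite domains is by Mihal\'ak, Penna and Widmayer \cite{MPW}. They give a welfare-optimal bribeproof $k$-item auction for three values, which prices at the middle value, and show that exact optimality is impossible with four values. For two values they also give mechanisms that resist all coalitions. They ask for approximate mechanisms on domains that admit no exact ones. Our welfare-optimal lottery reduces to their three-value auction when $d=2$, and $W(D)$ answers their question for $k$ items, many bidders and unrestricted coalitions.

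Other positive results change the model. Penna and Ventre \cite{PV09} assume that certain lies are detected by verification. Our prices play a similar role, since they make overbidding unprofitable. The mechanisms of \cite{CM12,DM17,GBI} give coalitions dominant strategies that need not consist of just reporting their members' valuations.

The quantity $\tau(D)$ is familiar from robust pricing \cite{BQ09,EM10}, and appears for two and three values in \cite{GV}. Our $\sqrt n$ upper bound follows the idea of replacing a set function by a simple submodular sketch \cite{GHIM09,BDF12}.

\section{A greedy collusion-resistant lottery}\label{sec:greedy}
A \emph{menu} assigns to each value $B_t$ a ticket with win probability $a_t\in[0,1]$ and price $\pi_t$, where $a_0=\pi_0=0$. Let $U_t=B_ta_t-\pi_t$. We call the menu \emph{steep} if
\begin{equation}\label{eq:steep}
U_t+\delta_ta_t\ \le\ U_{t+1}\ \le\ \delta_ta_{t+1}\qquad(0\le t<d).
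\end{equation}
The left inequality is the usual constraint against underbidding. The right one is equivalent to $\pi_{t+1}\ge B_ta_{t+1}$: a ticket costs at least what it is worth to any lower type. In a steep menu, $U_t$ and $a_t$ are non-negative and non-decreasing, and $0\le\pi_t\le B_ta_t$. Moreover,
\begin{equation}\label{eq:lies}
B_sa_t-\pi_t\le0\quad\text{if }t>s,\qquad\qquad
B_sa_t-\pi_t=U_t+\sum_{j=t}^{s-1}\delta_ja_t\le U_s\quad\text{if }t\le s .
\end{equation}

We first find the best steep menus.

\begin{lemma}\label{le:menus}
There is a steep menu with $\pi_t\ge B_t/r$ for all $t\ge1$ if and only if $r\ge R(D)$. There is a steep menu with $a_t\ge1/r$ for all $t\ge1$ if and only if $r\ge W(D)$.
\end{lemma}
\begin{proof}
Take a steep menu with $\pi_t\ge B_t/r$, that is, $ra_t\ge1+rU_t/B_t$. Since $U_1\ge0$, induction on $t$ using \eqref{eq:steep} gives $rU_t\ge Y_t$ and $ra_t\ge\alpha_t$. Thus $r\ge ra_d\ge R(D)$. Conversely, set $a_t=\alpha_t/\alpha_d$ and $U_t=Y_t/\alpha_d$ for $t\ge1$. We have $a_t\le1$ because $\alpha_{t+1}\ge Y_{t+1}/\delta_t\ge\alpha_t$. By \eqref{eq:rec}, this menu is steep and $\pi_t\ge B_t/\alpha_d$.

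For the second statement, repeat the argument with the first term of the maximum in \eqref{eq:rec} replaced by $1$. The second term then always attains the maximum. The modified sequence has $\alpha_1=\alpha_2=1$ and $\alpha_{t+1}=\alpha_t(1+\delta_{t-1}/\delta_t)$ for $t\ge2$, so it ends at $W(D)$.
\end{proof}

Now fix a submodular environment. Order the bidders by decreasing bid, breaking ties by index. If $S$ is the set of bidders who precede $i$, let $g_i(\bb)=f(S\cup\{i\})-f(S)$. By Edmonds' theorem \cite{Edm70}, $g(\bb)\in P$ and $\sum_ib_ig_i(\bb)=\opt(\bb)$. The \emph{greedy lottery} of a menu is
\[
\lambda_i(\bb)=a_t\,g_i(\bb),\qquad p_i(\bb)=\pi_t\,g_i(\bb),\qquad\text{where }b_i=B_t .
\]
With $k$ items, each of the $k$ highest bidders simply buys the ticket that corresponds to her own bid.

\begin{theorem}\label{thm:UB}
In every submodular environment, the greedy lottery of a steep menu is collusion-resistant. Consequently, for every $n$, there are collusion-resistant lotteries with revenue ratio at most $R(D)$ and with welfare ratio at most $W(D)$, respectively.
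\end{theorem}
\begin{proof}
The ratios follow from Lemma~\ref{le:menus} and the optimality of $g$. For collusion-resistance we use one property of $g$:
\begin{quote}
$(*)$ If bidder $j$ raises her bid, then $g_i$ does not increase for any $i\ne j$, and $g_S$ does not decrease for any set $S$ containing $j$.
\end{quote}
The first part holds by submodularity, since the set of predecessors of $i$ can only grow. The second follows because the sum of all the $g_i$ is constant.

Let a coalition $C$ deviate from the true vector $\vv$ to $\bb$. For $t\ge1$, let
\[
C_t=\{i\in C:v_i\ge B_t\},\qquad C'_t=\{i\in C_t:b_i\le v_i\}.
\]
Truthtelling gives the coalition $\sum_{t\ge1}(U_t-U_{t-1})\,g_{C_t}(\vv)$. By \eqref{eq:lies}, the deviation gives it at most $\sum_{t\ge1}(U_t-U_{t-1})\,g_{C'_t}(\bb)$. It suffices to prove $g_{C'_t}(\bb)\le g_{C_t}(\vv)$ for each $t$.

Define $\cc$ by $c_i=\min\{b_i,v_i\}$ on $C_t$, $c_i=0$ on $C\setminus C_t$, and $c_i=v_i$ outside $C$. We get $\cc$ from $\bb$ by lowering bids outside $C'_t$, so $(*)$ gives $g_{C'_t}(\bb)\le g_{C'_t}(\cc)\le g_{C_t}(\cc)$. Next raise the members of $C_t$, one at a time, to their true valuations. By $(*)$, $g_{C_t}$ does not decrease. Finally raise the members of $C\setminus C_t$ to their true valuations. They remain behind all of $C_t$, so $g_{C_t}$ does not change. We have reached $\vv$, as required.
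\end{proof}

Breaking ties in a uniformly random order makes the lottery anonymous. For comparison, we record the standard bound for truthful lotteries.

\begin{proposition}[cf.\ \cite{BQ09,EM10,GV}]\label{prop:truthful}
In every submodular or downward-closed environment with $P\neq\{0\}$, the best revenue ratio of a truthful lottery is $\tau(D)$.
\end{proposition}
\begin{proof}
Post the unit price $B_t$ with probability $\delta_{t-1}/(B_t\tau_d)$. Let $S_t=\{i:b_i\ge B_t\}$. Serve $S_t$ according to some $x\in P$ that depends only on $S_t$ and maximizes $x_{S_t}$. This is truthful, and its revenue is $\sum_t\delta_{t-1}\max_{x\in P}x_{S_t}/\tau_d\ge\opt/\tau_d$.

Conversely, let all bidders bid $0$ except one who can be served. After rescaling by her largest feasible win probability, her tickets for $t\ge1$ satisfy $U_1\ge0$ and the left inequality of \eqref{eq:steep}. The induction of Lemma~\ref{le:menus} then applies with the second term of the maximum in \eqref{eq:rec} deleted. The solution of that recurrence is $\alpha_t=\tau_t$ and $Y_t=B_t(\tau_t-1)$.
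\end{proof}

\begin{corollary}\label{cor:free}
$R(D)=\tau(D)$ if and only if $B_t/B_{t-1}\ge\tau_t$ for all $2\le t\le d$. In particular, this holds if $d=2$, or if $B_t\ge tB_{t-1}$ for all $t$.
\end{corollary}
\begin{proof}
When $Y_t=B_t(\tau_t-1)$, the inequality $Y_t/\delta_{t-1}\le\tau_t$ is equivalent to $\tau_t\le B_t/B_{t-1}$. If this always holds, the second term in \eqref{eq:rec} plays no role. If it first fails at $t$, then $\alpha_t>\tau_t$, and \eqref{eq:rec} carries the strict inequality up to $d$. Finally, $\tau_2=2-B_1/B_2\le B_2/B_1$ and $\tau_t\le t$.
\end{proof}

For $D=\{0,1,\ldots,d\}$, the sequence $\alpha_t$ is $1,\frac32,\frac52,5,10,\ldots$, so $R(D)=5\cdot2^{d-4}$ and $W(D)=2^{d-2}$ when $d\ge3$. For $D=\{0,1,q,\ldots,q^{d-1}\}$ with an integer $q\ge2$, we have $R(D)=\tau(D)$ exactly when $d\le q+1$. For larger $d$ we get $R(D)=q(1+1/q)^{d-q-1}$.

\section{A matching lower bound}\label{sec:LB}
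A general lottery may let every offer depend on every bid, and may serve low bidders ahead of high ones. We show that with many bidders none of this helps. When a group of identical bidders doubles in size, the newcomers take half of its utility, and Lemma~\ref{le:basic} limits how this can happen. Serving the newcomers while they bid low would increase the total utility, which is bounded. Averaging over many doublings therefore leaves a steep menu.

\begin{theorem}\label{thm:LB}
Fix $D$, $k\ge1$ and $\epsilon>0$. For all sufficiently large $n$, every collusion-resistant lottery for $k$ identical items has revenue ratio greater than $R(D)-\epsilon$ and welfare ratio greater than $W(D)-\epsilon$.
\end{theorem}
\begin{proof}
Group the bidders into $\lfloor n/k\rfloor$ blocks of size $k$, and let any others bid $0$. Treat a block whose members bid alike as one bidder, who receives their average win probability and pays their average price. This gives a collusion-resistant single-item lottery whose ratios are no larger. We may thus assume that $k=1$ and, by averaging over permutations, that the lottery is symmetric.

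For $t\ge1$, consider the bid vector in which $m$ bidders bid $B_t$ and the others bid $0$. Let $A_t(m)\in[0,1]$ and $V_t(m)\in[0,B_d]$ be the total win probability and the total utility of these $m$ bidders. By \eqref{eq:joint},
\begin{equation}\label{eq:up}
V_{t+1}(m)\ge V_t(m)+\delta_tA_t(m)\qquad(1\le t<d).
\end{equation}
Let $\gamma=\max\{1,\delta_0/\delta_1,\ldots,\delta_{d-2}/\delta_{d-1}\}$.

\begin{lemma}\label{le:double}
If $2m\le n$ and $1\le t\le d$, then $V_t(2m)\le\delta_{t-1}A_t(2m)+2\gamma\bigl(V_t(2m)-V_t(m)\bigr)$.
\end{lemma}
\begin{proof}
Let $G=V_t(2m)-V_t(m)$, and take disjoint sets $I,K$ of size $m$. For $0\le s\le t$, let $\cc^s$ be the vector in which $I$ bids $B_t$, $K$ bids $B_s$ and all others bid $0$. Put $X_s=\lambda_K(\cc^s)$. Summing the left inequality of \eqref{eq:joint} along $\cc^0,\ldots,\cc^t$, and using $u_K(\cc^0)\ge0$, we get
\[
\sum_{s=0}^{t-1}\delta_sX_s\le G .
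\]
By symmetry, $u_I(\cc^t)=V_t(2m)/2$ and $X_t=A_t(2m)/2$. Summing \eqref{eq:influence} along the same sequence gives
\begin{align*}
\frac{V_t(2m)}2-G=u_I(\cc^0)-u_I(\cc^t)&\le\sum_{s=0}^{t-1}\delta_s(X_{s+1}-X_s)\\
&\le\delta_{t-1}X_t+\sum_{s=1}^{t-1}(\delta_{s-1}-\delta_s)X_s
\le\frac{\delta_{t-1}A_t(2m)}2+(\gamma-1)G.\qedhere
\end{align*}
\end{proof}

Let $\ell=\lfloor\log_2n\rfloor$. Define $a_t$ and $U_t$ as the averages of $A_t(2^j)$ and $V_t(2^j)$ over $j=1,\ldots,\ell$, and put $a_0=U_0=0$. The left inequalities of \eqref{eq:steep} hold by \eqref{eq:up} and $U_1\ge0$. The error terms of Lemma~\ref{le:double} telescope, so
\[
U_t\le\delta_{t-1}a_t+2\gamma B_d/\ell\qquad(1\le t\le d).
\]
On the bid vectors that define $A_t(m)$ and $V_t(m)$, we have $\opt=B_t$, the welfare is $B_tA_t(m)$, and the revenue is $B_tA_t(m)-V_t(m)$. So a revenue ratio of at most $r$ implies $B_ta_t-U_t\ge B_t/r$, and a welfare ratio of at most $r$ implies $a_t\ge1/r$.

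Suppose that one of these ratios is achievable for infinitely many $n$. The vectors $(a_t,U_t)_t$ are bounded, so a subsequence converges, and its limit is a steep menu with the same guarantee. Lemma~\ref{le:menus} gives $r\ge R(D)$ or $r\ge W(D)$, respectively.
\end{proof}

For equally spaced values, the same inequalities are nearly tight for every number of bidders.

\begin{corollary}
For one item and $D=\{0,1,\ldots,d\}$ with $d\ge2$, the best welfare ratio of a collusion-resistant lottery lies between $\min\{n,2^d\}/(4d)$ and $\min\{n,2^{d-2}\}$.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:UB} or give the item to a random bidder. For the lower bound, note that $\gamma=1$. Lemma~\ref{le:double} and \eqref{eq:up} then yield $2V_t(m)\le V_t(2m)+A_t(2m)\le V_{t+1}(2m)$. If the ratio is $r$, then $V_2(1)\ge A_1(1)\ge1/r$. Hence $d\ge V_{2+j}(2^j)\ge2^j/r$ for $j=\min\{\lfloor\log_2n\rfloor,d-2\}$.
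\end{proof}

\paragraph{Domains without zero.} Our upper bounds apply to such domains after adding $0$, but the lower bounds use it. For one item and a least value $B_0>0$, our arguments determine the revenue ratio within a factor of two. Let $r^*$ be the least $r\ge1$ for which the shifted domain $\{B_t-B_0\}$ has a steep menu with $\pi_t+B_0\ge B_t/r$ for all $t$. The proof of Theorem~\ref{thm:LB}, with $B_0$ in place of $0$, gives the lower bound $r^*-o(1)$, because the revenue is now at most $(B_t-B_0)A_t(m)-V_t(m)+B_0$. To achieve $2r^*$, toss a fair coin. Either sell the item to bidder $1$ at price $B_0$, or run the greedy lottery of that menu with $B_0\lambda_i$ added to each price.

\section{Universally collusion-resistant auctions and lotteries}\label{sec:universal}
An auction is \emph{deterministic} if all its win probabilities are $0$ or $1$. It is \emph{universally collusion-resistant} if it is a fixed probability distribution over deterministic collusion-resistant auctions. Offering the random price of Proposition~\ref{prop:truthful} to one random bidder is an auction of this kind, with revenue ratio at most $n\,\tau(D)$. The factor $n$ cannot be avoided.

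\begin{theorem}\label{thm:universal}
If $d\ge3$, every universally collusion-resistant single-item auction has welfare ratio at least $n(1-B_1/B_d)$.
\end{theorem}
\begin{proof}
Let $\Delta=B_d-B_1$, and fix a deterministic collusion-resistant auction. Let $S$ be the set of bidders who win when they bid $B_1$ and all others bid $0$. For $i\in S$, let $y_i$ be the utility of $i$ when she has value $B_d$ and all others bid $0$. She could bid $B_1$, so $\Delta\le y_i\le B_d$.

Take distinct $i,j\in S$, and let everyone else bid $0$. When both bid $B_d$, one of them, say $i$, loses and has utility $0$. By \eqref{eq:joint}, $i$ also loses with every lower bid. By \eqref{eq:influence}, her bid then does not affect the utility of $j$, which therefore equals $y_j$.

Now keep $i$ at $B_d$ and raise $j$ from $0$ to $B_d$. The utility of $i$ falls from $y_i$ to $0$, while $\lambda_j$ is non-decreasing with values in $\{0,1\}$. By \eqref{eq:influence}, $\lambda_j$ jumps at a step from $B_s$ to $B_{s+1}$ with $\delta_s\ge y_i\ge\Delta$. Since $\Delta=\delta_1+\cdots+\delta_{d-1}$ has at least two terms, $s=0$. So $j$ wins with every positive bid, and summing \eqref{eq:joint} for the pair gives $y_j-y_i\ge\Delta$.

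The numbers $y_i$ thus lie in $[\Delta,B_d]$ and differ pairwise by at least $\Delta$, whence $|S|\le B_d/\Delta$. Under any distribution over such auctions, some bidder belongs to $S$ with probability at most $B_d/(n\Delta)$. The bound follows from the vector in which she bids $B_1$ and all others bid $0$.
\end{proof}

For example, on $\{0,1,2,3\}$ these auctions have ratio at least $2n/3$, whereas lotteries achieve revenue ratio $5/2$.

\section{The case of downward-closed environments}\label{sec:dc}
We begin with the upper bound, obtained by fitting a submodular environment inside the given one.

\begin{theorem}\label{thm:dc:UB}
Every downward-closed environment has a collusion-resistant lottery with revenue ratio at most $2\sqrt n\,R(D)$.
\end{theorem}
\begin{proof}
Take a maximal collection of disjoint feasible sets of size at least $\sqrt n$, and let $X$ be their union. There are at most $\sqrt n$ of them, and every feasible set has fewer than $\sqrt n$ members outside $X$. Consider the submodular function
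\[
f(S)=\frac{|S\cap X|}{2\sqrt n}+\frac{\min\{1,|S\setminus X|\}}2 .
\]
Its environment is contained in $P$: we can reserve probability $1/(2\sqrt n)$ for each set of the collection, and probability $1/2$ for single bidders. Also $\opt(\bb)\le\sum_{i\in X}b_i+\sqrt n\max_{i\notin X}b_i$, which is $2\sqrt n$ times the optimum for $f$. Now apply Theorem~\ref{thm:UB} to $f$.
\end{proof}

The exponent $1/2$ cannot be improved. In the next proof, a large feasible set is always present, together with a random crowd of competitors. We first show that collusion-resistance forces the utility onto the crowd. We then show that the crowd is too full of conflicts to hold much utility.

\begin{theorem}\label{thm:dc:LB}
Fix $D$ with $d\ge2$, and $\epsilon>0$. For all sufficiently large $n$, there is a downward-closed environment with $n$ bidders in which every collusion-resistant lottery has welfare ratio at least $n^{1/2-\epsilon}$.
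\end{theorem}
\begin{proof}
Let $\kappa\ge3$ and $h$ be integers, with
\[
M=\kappa\lceil\ln\kappa\rceil,\qquad\Lambda=4+\ln(\kappa M),\qquad w_0=\kappa^{-\Lambda},\qquad h\ge\kappa\Lambda\ln^2\kappa .
\]

\emph{The environment.} Take a complete rooted tree with $2h$ layers of internal nodes. Starting at the root, the layers alternate between \emph{sum nodes}, which have $\kappa$ children, and \emph{choice nodes}, which have $M$ children. The $(\kappa M)^h$ leaves are the bidders. Two bidders \emph{conflict} if their lowest common ancestor is a choice node, and a set is feasible if it has no conflicts.

Designate one child of every choice node as its \emph{main} child, and call the others \emph{side} children. Let $v_\ell(i)$ be the $\ell$-th choice node on the path to bidder $i$. We call step $\ell$ of $i$ main or side according to the child of $v_\ell(i)$ that the path takes. The set $T_0$ of bidders with only main steps is feasible and has size $\kappa^h$.

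Fix a collusion-resistant lottery with finite welfare ratio $r$, and average it over the automorphisms of the tree. For a set $T$ of bidders, let $z_i(T)$ be $u_i/B_d$ at the vector in which $T$ bids $B_d$ and all others bid $0$. Then $0\le z_i(T)\le\lambda_i$ at this vector, and $z_i(T)=0$ for $i\notin T$. We need three facts:
\begin{align}
&\sum_{i\in Q}z_i(T)\le1&&\text{if the members of $Q$ pairwise conflict},\label{eq:clique}\\
&\sum_{i\ne j}\bigl(z_i(T\setminus\{j\})-z_i(T\cup\{j\})\bigr)^+\le z_j(T\cup\{j\})&&\text{for all $j$ and $T$},\label{eq:harm}\\
&\sum_iz_i(T)\ge(1-B_1/B_d)\,\kappa^h/r&&\text{if }T\supseteq T_0 .\label{eq:rent}
\end{align}
Here $x^+=\max\{x,0\}$. Feasibility gives \eqref{eq:clique}. For \eqref{eq:harm}, apply \eqref{eq:cr} to the coalition of $j$ and the bidders whose terms are positive, with $j$ deviating to $0$. For \eqref{eq:rent}, let all of $T$ deviate to $B_1$; the welfare guarantee then gives them total win probability at least $\kappa^h/r$.

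\emph{A random bid vector.} Give every choice node $v$ an independent weight $w_v$, as follows. With probability $1/\kappa$ it equals $1$. With probability $1/\kappa$ it is drawn from the density $1/(x\ln(1/w_0))$ on $(w_0,1)$. Otherwise it equals $w_0$. Call $v$ \emph{light} in the last case and \emph{heavy} in the first two. Given the weights $\ww$, put each bidder $i$ in $T$ independently with probability
\[
q_i=\prod_{\ell:\ \text{step $\ell$ of $i$ is side}}w_{v_\ell(i)} .
\]
Let $\zeta_i=\E[z_i(T)\mid\ww]$, so that $\zeta_i\le q_i$, and let $Z=\E[\sum_i\zeta_i]$. Since $T$ always contains $T_0$, \eqref{eq:rent} gives
\begin{equation}\label{eq:Zlow}
Z\ge(1-B_1/B_d)\,\kappa^h/r>0 .
\end{equation}
Define a probability distribution $\mu$ on pairs $(\ww,i)$ by weighting each bidder by her utility:
\[
\E_\mu[F]=\frac1Z\,\E\Bigl[\sum_i\zeta_i\,F(\ww,i)\Bigr].
\]

\begin{lemma}\label{le:main}
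Under $\mu$, the expected number of main steps of $i$ is at most $2h/\ln\kappa$.
\end{lemma}
\begin{proof}
Each $\zeta_i$ is a multilinear polynomial in the numbers $q_j$. Its partial derivative with respect to $q_j$ is $\partial_j\zeta_i=\E[z_i(T\cup\{j\})-z_i(T\setminus\{j\})\mid\ww]$. By \eqref{eq:harm} and the convexity of $x^+$,
\[
\sum_{i\ne j}q_j(-\partial_j\zeta_i)^+\le q_j\,\E[z_j(T\cup\{j\})\mid\ww]=\zeta_j .
\]
Let $S_\ell(i)$ be the set of bidders whose lowest common ancestor with $i$ is $v_\ell(i)$, and put
\[
e_{i,\ell}=\sum_{j\in S_\ell(i)}q_j(-\partial_j\zeta_i)^+,\qquad\eta_\ell=\E\Bigl[\sum_ie_{i,\ell}\Bigr].
\]
The sets $S_1(i),\ldots,S_h(i)$ are disjoint. Summing the previous inequality over $j$ therefore gives
\begin{equation}\label{eq:budget}
\eta_1+\cdots+\eta_h\le Z .
\end{equation}

Fix $\ell$, and let $I$ be the set of bidders whose step $\ell$ is main. For $x\in[w_0,1]$, define
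\[
\varphi(x)=\sum_{i\in I}\E[\zeta_i\mid w_{v_\ell(i)}=x],\qquad
\psi(x)=\sum_{i\in I}\E[e_{i,\ell}\mid w_{v_\ell(i)}=x].
\]
Conditioning here means fixing one weight and averaging over the others, so $\varphi$ is a polynomial. For $i\in I$, the probabilities $q_j$ that involve $w_{v_\ell(i)}$ are exactly those with $j\in S_\ell(i)$, and each is proportional to this weight. The chain rule gives $-x\varphi'(x)\le\psi(x)$. Comparing with the density of the weights, we get for all $x\in[w_0,1]$
\[
\varphi(x)-\varphi(1)\le\int_{w_0}^1\frac{\psi(y)}y\,dy\le\kappa\ln(1/w_0)\,\eta_\ell .
\]

Next we bound $\varphi(1)$. Conditioned on $w_v=1$, the distribution of $T$ is invariant under permuting the $M$ subtrees below $v$. The lottery is symmetric, so these subtrees receive equal expected utility. Summing over the choice nodes of layer $\ell$,
\[
Z\ge\sum_i\frac1\kappa\,\E[\zeta_i\mid w_{v_\ell(i)}=1]=\frac M\kappa\,\varphi(1).
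\]
The $\mu$-probability that step $\ell$ is main is the average of $\varphi(x)/Z$ over the distribution of one weight. It is therefore at most $\kappa/M+\kappa\ln(1/w_0)\,\eta_\ell/Z$. By \eqref{eq:budget} and the choice of $h$, the sum over $\ell$ is at most $h\kappa/M+\kappa\Lambda\ln\kappa\le2h/\ln\kappa$.
\end{proof}

\begin{lemma}\label{le:Z}
$Z\le\bigl(e^3(1+\Lambda)\bigr)^h$.
\end{lemma}
\begin{proof}
We may assume $Z\ge1$. For a pair $(\ww,i)$, let $N_\ell$ be the number of heavy children of the parent of $v_\ell(i)$. Let $J$ be the number of side steps that $i$ takes at light nodes, and put $F=\sum_\ell N_\ell+J\ln(1/w_0)$. Since $\zeta_i\le q_i\le w_0^J$, we have $\zeta_ie^F\le e^{N_1+\cdots+N_h}$. For a fixed $i$, under the original distribution of $\ww$, the $N_\ell$ are independent binomial variables with mean $2$, and so $\E[e^{N_\ell}]\le e^{2(e-1)}\le e^4$. Hence
\[
\E_\mu[e^F]\le(\kappa M)^he^{4h}=e^{\Lambda h}.
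\]
Jensen's inequality gives $\E_\mu[F]\le\Lambda h$, and therefore
\[
\E_\mu\Bigl[\sum_\ell N_\ell\Bigr]\le\Lambda h,\qquad\E_\mu[J]\le h/\ln\kappa .
\]
Let $J'$ be the number of light nodes on the path to $i$. It is at most $J$ plus the number of main steps, so Lemma~\ref{le:main} gives $\E_\mu[J']\le3h/\ln\kappa$.

Given $\ww$, let each sum node independently pick one of its children, a heavy child being $\kappa$ times as likely as a light one. Let $Q$ be the set of bidders whose paths follow all the picks. Two members of $Q$ cannot part at a sum node, so they conflict. If a sum node has $N$ heavy children, it picks each heavy child with probability at least $1/(1+N)$, and each light child with probability at least $1/(\kappa(1+N))$. By \eqref{eq:clique}, $\sum_i\zeta_i\Pr[i\in Q\mid\ww]\le1$. Taking expectations, and using Jensen's inequality for the exponential and then for the logarithm,
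\[
\frac1Z\ \ge\ \E_\mu\Bigl[\kappa^{-J'}\prod_{\ell=1}^h\frac1{1+N_\ell}\Bigr]
\ \ge\ \exp\Bigl(-\E_\mu[J']\ln\kappa-\sum_{\ell=1}^h\E_\mu[\ln(1+N_\ell)]\Bigr)
\ \ge\ e^{-3h}(1+\Lambda)^{-h}.\qedhere
\]
\end{proof}

Combining \eqref{eq:Zlow} with Lemma~\ref{le:Z}, we obtain
\[
r\ge(1-B_1/B_d)\,\bigl((\kappa M)^h\bigr)^{c_\kappa},\qquad c_\kappa=\frac{\ln\kappa-3-\ln(1+\Lambda)}{\ln(\kappa M)} .
\]
As $\kappa\to\infty$ we have $c_\kappa\to1/2$. Fix $\kappa$ with $c_\kappa>\max\{0,1/2-\epsilon\}$. For large $n$, take the largest $h$ with $(\kappa M)^h\le n$, and add bidders without conflicts to reach $n$. Fixing their bids at $0$ turns any lottery into one for the tree. Its ratio is thus at least $(1-B_1/B_d)(n/(\kappa M))^{c_\kappa}$, which exceeds $n^{1/2-\epsilon}$ for large $n$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
On a finite domain, limited supply is compatible with resistance to all coalitions. When the supply is submodular, it suffices to sell the efficient winners tickets that no lower type could buy at a profit. For a fixed number of identical items, many bidders and a domain containing $0$, nothing does better. The guarantee equals that of truthful lotteries when the values are well separated, and is exponentially worse when they are equally spaced.

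Several questions remain. Our bounds leave room for environments between the submodular and the general downward-closed ones; we do not know whether bipartite matchings, with the edges as bidders, admit a ratio independent of $n$. The exact ratio for a given number of bidders is open, as is the exact ratio for domains without $0$. Finally, it would be interesting to find an analogue of steep menus for bidders with several private parameters.

\end{document}
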